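# THE CONVEX CALIBRATION DIMENSION OF THE MULTI-LABEL $F_\beta$ LOSS OVER AN INTERVAL OF $\beta$ IS $s^2-s+1$ FOR LARGE $s$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** With $s$ labels, one convex surrogate of dimension $s^2-s+1$ is calibrated for every instance-wise $F_\beta$ loss at once, with only the link depending on $\beta$. We prove that for large $s$ not one dimension can be saved, even if $\beta$ is confined to an arbitrarily short interval. For every $\beta_0>0$ there is an $s_0$ such that, for $s\ge s_0$, any convex surrogate calibrated throughout a neighbourhood of $\beta_0$ has dimension at least $s^2-s+1$. The number $s_0$ does not depend on the neighbourhood. The same bound holds for any continuous summary of the label distribution from which optimal reports can be decoded throughout the neighbourhood. The best lower bound previously available, inherited from $\beta=1$, was $\frac{2}{3\sqrt3}s^2-O(s)$.

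Neither hypothesis can be dropped. A single value of $\beta$ needs at most $s^2-s$ dimensions when $s\ge2$. At two labels one explicit two-dimensional surrogate serves the whole scale, which also answers a question of Korea Superintelligence Labs. For every $s\ge3$ we prove the lower bound $s^2-2s+2$ on each open interval inside the range $\beta^2<(s-2)/2$.

## 1. Introduction

**The objects.** Outcomes and reports are subsets of $[s]=\{1,\dots,s\}$, and $N=2^s$. We use the variable $b=\beta^2$. The score of the report $B$ at the outcome $A$ is
$$F_b(A,B)=\frac{(1+b)|A\cap B|}{b|A|+|B|},\qquad F_b(\emptyset,\emptyset)=1,$$
and $L_b$ is the loss matrix with entries $1-F_b(A,B)$.

A *convex surrogate* of dimension $d$ is a map $\psi:\mathcal C\to\mathbb R_+^N$ with convex coordinates, where $\mathcal C\subseteq\mathbb R^d$ is convex. It is *calibrated* for a loss $L$ if some link $\mathrm{pred}$ from $\mathcal C$ to the reports satisfies
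$$\inf\{p^{\mathsf T}\psi(u):\mathrm{pred}(u)\text{ is not Bayes-optimal at }p\}>\inf_{u\in\mathcal C}p^{\mathsf T}\psi(u)$$
for all $p\in\Delta_N$. The least such $d$ is the convex calibration dimension $\mathrm{CCdim}(L)$ of Ramaswamy and Agarwal [2].

For a nonempty set $I\subseteq(0,\infty)$, let $\mathrm{CCdim}_s(I)$ be the least dimension of one convex surrogate that is calibrated for $L_b$ for every $b\in I$. The link may depend on $b$. This counts the outputs a consistent convex method must learn if the balance between precision and recall is to be adjusted after training.

**The source and what it leaves open.** The source [1] studies these losses uniformly in $\beta$. Its Remark 8.3 proves $\operatorname{rank}F_b=s^2-s+2$ through a factorisation whose left factor is free of $b$. Its Theorem 7.4 gives $\mathrm{CCdim}(L_b)\ge2$ at two labels, and its Question 10.1 asks whether the value there is 2 or 3. At three labels it obtains the lower bounds 4 for $b<1/2$ and 3 for $b\ge1/2$. For general $s$, Zhang [3] proved
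$$\tfrac{2}{3\sqrt3}s^2-O(s)\le \mathrm{CCdim}(L_1)\le s^2-s+1 .$$

The $b$-free factor records the statistics used by the exact maximiser of Dembczyński et al. [5]. The surrogates of Zhang, Ramaswamy and Agarwal [4] estimate these statistics, and $\beta$ enters only at decoding. Removing redundant coordinates gives $\mathrm{CCdim}_s((0,\infty))\le s^2-s+1$. We ask whether any construction with this uniformity in $\beta$, linear or not, can be smaller. The rank formula does not decide this, because a surrogate only has to identify an optimal report.

Summaries that serve a family of losses are also studied in omniprediction, where [6] counts linear statistics and [7] counts linear scores. We know of no earlier lower bound for the $F_\beta$ family beyond the bounds for its individual members.

**What this paper settles.**

- *The exact value* (Section 6). For each $b_0>0$ and all $s\ge s_0(b_0)$, every neighbourhood $I$ of $b_0$ has $\mathrm{CCdim}_s(I)=s^2-s+1$ (Theorem 6.2). In particular, for large $s$ the upper bound of [3] is exactly optimal among $F_1$ surrogates that stay calibrated under all small changes of $\beta$. The lower bound also holds for continuous summaries, with no convexity assumption (Corollary 6.3). We do not estimate $s_0$, and the value given by the proof is very large.
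- *Few labels* (Section 7). If $s\ge3$ and $I$ contains an open subinterval of $(0,(s-2)/2)$, then $\mathrm{CCdim}_s(I)\ge s^2-2s+2$ (Theorem 7.1). At two labels, $\mathrm{CCdim}_2(I)=2$ for every $I$ (Theorem 7.2).
- *A control* (Section 8). For $s\ge2$ and a single $b$, $\mathrm{CCdim}(L_b)\le s^2-s$. So no witness at one value of $\beta$ could prove Theorem 6.2. We do not determine $\mathrm{CCdim}(L_1)$ for general $s$.

The main proof builds a distribution whose Bayes ties, as $b$ crosses $I$, determine all of its statistics. Section 3 makes the score curves of optimal reports of different sizes touch. At such a contact one small parameter creates two ties, and Section 4 uses this to produce more ties than there are unknowns. Sections 5 and 6 turn this count into a rank. The use of a core label lying in every optimal report comes from [3]. None of the proofs is machine-checked.

## 2. Preliminaries

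**The statistics.** For $p\in\mathbb R^N$ put $P_{jl}=\sum_{A\ni j,\,|A|=l}p_A$. The matrix $P$ lies in the space $\mathcal P$ of $s\times s$ matrices with constant last column, and $\dim\mathcal P=s^2-s+1$. For $P\in\mathcal P$ and a report $B$ of size $k\ge1$ define
$$w_j^P(x)=\sum_{l}P_{jl}\frac{x}{l+x},\qquad S_B^P(b)=\sum_{j\in B}\sum_l\frac{P_{jl}}{bl+k}=\frac1k\sum_{j\in B}w_j^P(k/b).\tag{1}$$
We omit the superscript when $P$ is clear. The function $w_j$ determines row $j$. The expected score of $B$ is $(1+b)S_B(b)$, and that of $\emptyset$ is $p_\emptyset$. A report is *best at $b$* if it maximises $S_B(b)$ among nonempty reports. We write $B+j$ for $B\cup\{j\}$.

Call $P$ *admissible* if its entries are positive and $lP_{jl}<\sum_iP_{il}$ for all $j$ and all $l<s$. This is an open condition. An admissible $P$ comes from a vector $p$ that is positive on every nonempty outcome. Indeed, as in [3], column $l<s$, scaled to have sum $l$, lies in the relative interior of the convex hull of the indicator vectors of $l$-sets. It is therefore a strictly positive combination of all of them. In particular, the linear map $p\mapsto P$ is onto $\mathcal P$.

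**Lemma 2.1** (essentially [4, 5]). *For every $s$ and $I$, $\mathrm{CCdim}_s(I)\le s^2-s+1$.*

*Proof.* Let $\phi(A)\in\mathcal P$ be the matrix of the point mass at $A$, and put $\psi_A(u)=\|u-\phi(A)\|^2$. The excess surrogate risk is $\|u-P\|^2$. Since $p_\emptyset=1-\sum_{j,l}P_{jl}/l$, every expected score is an affine function of $P$. Let the link choose a report whose affine function is largest at $u$. That report is Bayes-optimal for all $u$ near $P$. □

**Ties and the feasible-subspace bound.** We use [2, Theorem 16] in the form of [1, Proposition 2.1]. If $L$ is a nonnegative loss matrix, not necessarily square, and $p$ has full support, then
$$\mathrm{CCdim}(L)\ge\dim\operatorname{aff}\{\text{columns of }L\text{ that are Bayes-optimal at }p\}.\tag{2}$$

If $B$ and $C$ are both best for $P$ at some $b\in I$, we call $Q\mapsto S^Q_B(b)-S^Q_C(b)$ a *tie functional* of $P$. Let $\mathrm{rk}_I(P)$ be the dimension of the span of these functionals on $\mathcal P$.

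**Proposition 2.2.** *Let $P$ be admissible.*

(a) $\mathrm{CCdim}_s(I)\ge\mathrm{rk}_I(P)+1$.

(b) *Let $\Theta:\Delta_N\to\mathbb R^d$ be continuous. Suppose that for each $b\in I$ some function of $\Theta(p)$ is a Bayes-optimal report for $L_b$ at every $p$. Then $d\ge\mathrm{rk}_I(P)+1$.*

*Proof.* Choose $b_1,\dots,b_r\in I$, with $r\ge1$, whose tie functionals span the others. Realise $P$ by positive masses on the nonempty outcomes, set
$$p_\emptyset=\min_i\,(1+b_i)\max_BS_B(b_i),$$
and normalise. All best reports at each $b_i$ are then Bayes-optimal, and $\emptyset$ is Bayes-optimal at some $b_i$.

Let $V\subseteq\mathbb R^N$ be spanned by the differences of Bayes-optimal columns of $L_{b_i}$, for $i\le r$. The nonempty reports contribute $\mathrm{rk}_I(P)$ independent vectors, each with zero coordinate at the empty outcome. The tie with $\emptyset$ contributes one more. So $\dim V\ge\mathrm{rk}_I(P)+1$.

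(a) Consider the loss $\sum_iL_{b_i}(A,B_i)$, whose reports are tuples $(B_1,\dots,B_r)$. A tuple is optimal exactly when each entry is. So a surrogate calibrated for every $L_{b_i}$ is calibrated for this loss, with the tuple of links. The differences of its optimal columns span $V$, and (2) applies.

(b) Since $V\perp p$, we have $\mathbf 1\notin V$. The orthogonal projection $V'$ of $V$ onto $\mathbf 1^\perp$ therefore has the same dimension as $V$, and no nonzero $q\in V'$ is orthogonal to $V$.

Let $q$ lie on a small sphere about $0$ in $V'$. The optimal columns of $L_{b_i}$ at $p+q$ and at $p-q$ are those that minimise and maximise, respectively, the inner product with $q$ among the optimal columns at $p$. For some $i$ this inner product is not constant, so the two sets are disjoint. Hence $\Theta(p+q)\ne\Theta(p-q)$. The Borsuk–Ulam theorem gives $d\ge\dim V'$. □

The Borsuk–Ulam theorem has been used for dimension bounds in learning before; see [8].

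**Interpolation.** For distinct positive $\lambda_1,\dots,\lambda_m$, the span of the functions $x/(\lambda_i+x)$ consists of all $xf(x)/\prod_i(\lambda_i+x)$ with $f$ a polynomial of degree less than $m$. Any $m$ Hermite conditions at positive points therefore have a unique solution in this span. Let $\mathcal R$ be the span for $\lambda=1,\dots,s-1$. *Adding $\rho\in\mathcal R$ to label $j$* means changing row $j$ so that $w_j$ increases by $\rho$. This keeps the matrix in $\mathcal P$. The *jet* of a function at a point is the triple of its value and first two derivatives.

## 3. Contacts between reports of different sizes

Put $\sigma_\lambda(\xi)=e^\xi/(\lambda+e^\xi)$. The next lemma supplies the score as a function of the logarithm of the report size.

**Lemma 3.1.** *There are finite sums $W=\sum a_\lambda\sigma_\lambda$ and $U=\sum a'_\mu(1-\sigma_\mu)$, over positive integers, with nonnegative coefficients and $a_1,\dots,a_{27}>0$, such that $\Phi=W+U$ has the following properties. It attains its maximum $\Phi^*$ at exactly nine points $\xi_1<\dots<\xi_9$, its limits at $\pm\infty$ are less than $\Phi^*$, and*
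$$-\Phi''(\xi_i)>\omega_i:=-U'(\xi_i)>0\qquad(1\le i\le9).\tag{3}$$

*Proof.* The function $\zeta=\sigma_1-\sigma_{25}$ tends to 0 at $\pm\infty$ and has a unique maximum, equal to $2/3$, at $\log5$. There $-\zeta''=5/27>5/36=\sigma_{25}'$. For an integer $R$ and $v\in[0.9,1.1]^9$ put
$$W=\sum_{i=1}^9v_i\sigma_{R^i}+\frac1R\sum_{\lambda=1}^{27}\sigma_\lambda,\qquad U=\sum_{i=1}^9v_i(1-\sigma_{25R^i}).$$
Then $\Phi-\sum_i v_i=\sum_iv_i\zeta(\xi-i\log R)+O(1/R)$, with the same error bound for derivatives.

For large $R$ this function has a unique, nondegenerate local maximum near each $\log(5R^i)$. Its height $H_i(v)$ is continuous in $v$ and tends uniformly to $2v_i/3$. So $v\mapsto v-\frac32H(v)+\mathbf 1$ maps the cube into itself. At a Brouwer fixed point all nine heights equal $2/3$. These fixed points tend to $\mathbf 1$ as $R\to\infty$. For large $R$, the remaining assertions therefore follow from the facts about $\zeta$. □

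We partition the labels as $\{1\}\cup Y\cup Z$. A *$Z$-report* consists of 1 and some labels of $Z$, and likewise for $Y$. When the rows within each group are equal, we write $S_k^Z$ and $S_k^Y$ for the function (1) of such a report of size $k$.

**Proposition 3.2.** *Fix $b_0>0$. There are integers $3\le k_1<\dots<k_9$ and $s_1$, depending only on $b_0$, with the following property. Let $s\ge s_1$, let $|Y|=k_9$, and let $I$ be an open interval containing $b_0$. Then there are $b_1,\dots,b_9\in I$ and an admissible $P$, with equal rows on $Y$ and equal rows on $Z$, such that:*

(a) *the best reports at $b_i$ are exactly the $Z$-reports of size $k_i$ and the $Y$-reports of size $k_i+1$;*

(b) *$S^Y_{k_i+1}-S^Z_{k_i}$ and its first derivative vanish at $b_i$, and its second derivative there is positive for $i\le8$ and negative for $i=9$;*

(c) *the eighteen numbers $k_i/b_i$ and $(k_i+1)/b_i$ are distinct.*

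*Proof. Step 1: a family of matrices.* Let $\Lambda$ be a large integer and put $K=b_0\Lambda$. Take $r_Y,r_Z$ in the span of $\sigma_1,\dots,\sigma_{27}$. We norm this span by the sum of the absolute values of the coefficients. Starting from the zero matrix:

- add $a_\lambda$ to every entry of column $\Lambda\lambda$;
- add $K\mu a'_\mu$ to row 1 in column $\Lambda\mu$;
- for each row of $Z$, add the coefficient of $\sigma_\lambda$ in $r_Z$ in column $\Lambda\lambda$, and do the same for $Y$ with $r_Y$.

Write $b=b_0e^\eta$ and $\xi=\log(k/K)$. By (1), $S_k^Z(b)=T_k^{r_Z}(\eta)$ and $S_k^Y(b)=T_k^{r_Y}(\eta)$, where
$$T_k^r(\eta)=W(\xi-\eta)+e^{-\eta}U(\xi-\eta)+(1-1/k)\,r(\xi-\eta).\tag{4}$$
Formula (4) makes sense for every integer $k\ge1$ and does not involve $s$.

We have $\mu\sigma_\mu\ge\sigma_1$ and $|r|\le\|r\|\sigma_1$. So if $K$ is large and $\|r_Y\|,\|r_Z\|\le1$, then $w_1>w_j$ on $(0,\infty)$ for all $j\ne1$. Every best report then contains 1. For a report of size $k$ containing 1, the function (1) is a convex combination of $T_k^{r_Z}$ and $T_k^{r_Y}$. The weights are the proportions of its other labels in $Z$ and $Y$. It is thus enough to compare the functions (4).

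*Step 2: nine contacts at $b_0$.* Put
$$k_i=\lfloor Ke^{\xi_i}\rfloor,\qquad \xi_i^-=\log\frac{k_i}K,\qquad\xi_i^+=\log\frac{k_i+1}K,$$
$$m_i=-\tfrac12\big(U(\xi_i^-)+U(\xi_i^+)\big),\qquad q_i=(T^0_{k_i})''(0).$$
Choose $r_Z$ and $r_Y$ so that the jets of $T^{r_Z}_{k_i}$ and $T^{r_Y}_{k_i+1}$ at $\eta=0$ are, respectively,
$$(\Phi^*,m_i,q_i)\quad\text{and}\quad(\Phi^*,m_i,q_i\pm1/K),\tag{5}$$
with the plus sign for $i\le8$ and the minus sign for $i=9$. Call these eighteen functions *distinguished*.

For each of $r_Z,r_Y$, (5) amounts to 27 Hermite conditions, at nodes that tend to $\xi_1,\dots,\xi_9$. The choice $r=0$ satisfies them up to $O(1/K)$, because $T_k^0(0)=\Phi(\xi)$ and $(T_k^0)'(0)=-\Phi'(\xi)-U(\xi)$. Hence $\|r_Z\|,\|r_Y\|=O(1/K)$.

We claim that, for large $K$, the supremum at $\eta=0$ of all undistinguished functions is less than $\Phi^*$. By (3), choose $\alpha_i>\omega_i$ and small fixed intervals around the $\xi_i$ on whose closures $\Phi''<-\alpha_i$. Outside these intervals $\Phi$ stays a fixed amount below $\Phi^*$, and $|r|\le\|r\|$ settles the claim there.

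Inside them, write $T_k^r(0)=g(\xi)$ with $g=\Phi+(1-e^{-\xi}/K)r$. For large $K$ we have $g''\le-\alpha_i$ on the $i$th interval. Differentiating (4) gives
$$g'(\xi)=-(T_k^r)'(0)-U(\xi)+r(\xi)/k .$$
The distinguished node is $\xi_i^-$ for $r_Z$ and $\xi_i^+$ for $r_Y$. At that node $g=\Phi^*$ and
$$|g'|=\tfrac12|U(\xi_i^+)-U(\xi_i^-)|+O(K^{-2})=\frac{\omega_i+o(1)}{2k_i}.$$
Any other node $\log(k/K)$ in the interval lies at a distance $t\ge(1-o(1))/k_i$ from it. There
$$g-\Phi^*\le\frac t2\Big(\frac{\omega_i+o(1)}{k_i}-\alpha_it\Big)<0 .$$
There are finitely many such nodes, so the claim follows.

Now fix $\Lambda$ so large that all of the above holds and also that $k_1\ge3$, that $k_i+1<k_{i+1}$, and that $\|r_Y\|,\|r_Z\|<\frac12\min(1,a_1,\dots,a_{27})$. The $m_i$ are distinct because $U$ is strictly decreasing. From here on, constants may depend on $\Lambda$, but not on $s$ or $I$.

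*Step 3: admissibility and separation.* Let $l_0$ be the last column used in Step 1. Let $c$ exceed by 1 the largest entry of the matrix of Step 2. Add $2l_0c/s$ to every entry in columns $1,\dots,l_0$, and add $s^{-2}$ to every other entry. This adds to (4) a function of $\xi-\eta$ which, with its first three derivatives, is $O(1/s)$ uniformly.

For small $\delta>0$ put $\eta_i=\delta m_i$. Solve again for $r_Z$ and $r_Y$ so that the modified distinguished functions have the jets (5) at $\eta_i$ instead of 0, with $\Phi^*$ replaced by $\Phi^*+\delta m_i^2/2$. This changes $r_Z$ and $r_Y$ by $O(\delta+1/s)$.

Let $\delta$ and $1/s$ be below suitable constants. The entries from Step 1 then stay in $[0,c]$, and label 1 still lies in every best report. For $l\le l_0$ and $s>2l_0$,
$$lP_{jl}\le l_0(c+2l_0c/s)<2l_0c\le\sum_iP_{il}.$$
The other columns are constant and positive. So $P$ is admissible.

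The derivatives of (4) near $\eta=0$ are bounded uniformly in $k$. By the claim in Step 2, the undistinguished functions therefore remain below the distinguished ones at every $\eta_i$. At $\eta_i$, the two distinguished functions of index $j$ have value
$$\Phi^*+\tfrac\delta2m_i^2-\tfrac\delta2(m_i-m_j)^2+O(\delta^2).$$
So only those of index $i$ attain the maximum. With $b_i=b_0e^{\eta_i}$ this proves (a), and (b) follows from (5). Finally, decrease $\delta$ until (c) holds and all $b_i$ lie in $I$. This places no further condition on $s$. □

## 4. From contacts to ties

Keep $b_0$ and $I$ as in Proposition 3.2, and put $\kappa=k_9$. Set aside a subset $H\subset Z$ of $\kappa$ labels, and call the other labels of $Z$ *probes*. Put
$$n=s-1-2\kappa,\qquad M=8+2\kappa .$$
There are $n$ probes, and $M$ depends only on $b_0$. Assume $s\ge\max(s_1,3M+4)$. The *copies* of a report are its images under permutations of $Y$.

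**Lemma 4.1.** *There are an admissible $P$ with equal rows on $Y$ and equal rows on the probes, points $t_0,\dots,t_M\in I$, sets $B_0,\dots,B_M\subseteq\{1\}\cup H$ containing 1, and reports $C_1,\dots,C_M$, with the following properties. Put $h_i=|B_i|+1$ and $x_i=h_i/t_i$.*

(a) *The $x_i$ are distinct. The best reports at $t_0$ are exactly the reports $B_0+j$ with $j$ a probe.*

(b) *For $i\ge1$, the best reports at $t_i$ are exactly the reports $B_i+j$ with $j$ a probe and the copies of $C_i$. The gap*
$$G_{ij}=S_{C_i}-S_{B_i+j}$$
*satisfies $G_{ij}(t_i)=G_{ij}'(t_i)=0<G_{ij}''(t_i)$.*

(c) *For $1\le i\le8$, $h_i=k_i$ and $C_i$ is a $Y$-report of size $k_i+1$. For $i>8$, $C_i=B_i+y_i$ with $y_i\in H\setminus B_i$. Each label of $H$ occurs exactly twice as $y_i$.*

*Proof.* Start from Proposition 3.2 and take $t_i=b_i$ for $1\le i\le8$. On a short open interval to the right of $b_9$, the best reports are exactly the $Z$-reports of size $\kappa$. Choose $t_0,t_9,\dots,t_M$ there, with $h_i=\kappa$, so that all $x_i$ are distinct. Choose any $B_i$, $C_i$ and $y_i$ of the required sizes satisfying (c).

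To each $y\in H$ add $\varepsilon\rho_y$, where $\rho_y\in\mathcal R$ has at $x_i$ the jet
$$(1,0,0)\ \text{ if }y\in B_i,\qquad(0,0,1)\ \text{ if }i>8\text{ and }y=y_i,\qquad(-1,0,0)\ \text{ otherwise}.$$
These are $3(M+1)\le s-1$ conditions. To every label of $Y$ add $\varepsilon\rho$, where $\rho\in\mathcal R$ has the jet $\big((k_i-2)(k_i+1)/k_i^2,\,0,\,0\big)$ at $(k_i+1)/b_i$ for $1\le i\le8$.

For small $\varepsilon>0$ the matrix stays admissible, and no new report becomes best at any $t_i$. At $x_i$, the labels of $B_i\cap H$ now have larger $w$-values than the probes. The label $y_i$, when defined, has the same value as the probes, and the rest of $H$ have smaller values. This identifies the highest-scoring $Z$-reports of size $h_i$.

For $1\le i\le8$, the jets of $S_{C_i}$ and $S_{B_i+j}$ at $t_i$ both increase by $(\varepsilon(k_i-2)/k_i,0,0)$. So the jet of $G_{ij}$ is unchanged. For $i>8$ we have $G_{ij}(b)=\varepsilon\rho_{y_i}(\kappa/b)/\kappa$. This proves (a) and (b). □

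We call the indices $1,\dots,M$ *sites*. Choose a set $J\subset I$ of $s-2-M$ points near $t_0$. Take them so near that, for $b\in J$, the best reports are those of Lemma 4.1(a) and $h_0/b\notin\{x_1,\dots,x_M\}$. Put
$$\mathcal R_0=\{\rho\in\mathcal R:\rho(h_0/b)=0\text{ for all }b\in J\}.$$
The elements of $\mathcal R_0$ are the polynomials of degree at most $M$ times one fixed function, whose only positive zeros are the points $h_0/b$ with $b\in J$. So $\dim\mathcal R_0=M+1$. Define
$$\mathcal L=\{Q\in\mathcal P:\ \text{the rows of }Y\text{ are equal, and }w_j^Q-w_{j'}^Q\in\mathcal R_0\text{ for all probes }j,j'\}.$$

**Proposition 4.2.** *There are an open ball $\Omega$ in $\mathcal L$, consisting of admissible matrices, and analytic functions $\tau_{ij}^\pm:\Omega\to I$, two for each site $i$ and probe $j$, such that for every $P\in\Omega$:*

(a) *$\tau_{ij}^\pm(P)$ is a simple zero of $G^P_{ij}$, and the best reports there are exactly $B_i+j$ and the copies of $C_i$;*

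(b) *any two of the $2Mn$ functionals $Q\mapsto G_{ij}^Q(\tau^\pm_{ij}(P))$ are linearly independent on $\mathcal L$;*

(c) *every $Q\in\mathcal P$ annihilated by all tie functionals of $P$ lies in $\mathcal L$.*

*Proof.* (a) Start from the matrix of Lemma 4.1. Choose $\varphi\in\mathcal R_0$ with simple zeros at $x_1,\dots,x_M$, and put
$$d_i=\tfrac12h_iG_{ij}''(t_i)>0,\qquad e_i=\frac1{2d_i}\,\frac{d}{db}\varphi(h_i/b)\Big|_{b=t_i}\ne0 .$$
Neither number depends on $j$. Recall that probes are integers. For each probe $j$ choose $\chi_j\in\mathcal R_0$ with $\chi_j(x_i)=d_ie_i^2(\frac19-j^2)$ at every site $i$. Add $\varepsilon j\varphi+\varepsilon^2\chi_j$ to label $j$. The new matrix lies in $\mathcal L$, and Taylor expansion gives
$$\varepsilon^{-2}h_i\,G_{ij}(t_i+\varepsilon u)=d_i\big((u-je_i)^2-\tfrac19e_i^2\big)+O(\varepsilon).$$
The error bound holds in $C^1$ on bounded sets of $u$.

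For small $\varepsilon$ there are therefore simple zeros near $u=(j\pm\frac13)e_i$. At these zeros $G_{ij'}>0$ for every other probe $j'$. All reports that were not best at $t_i$ remain strictly worse. The implicit function theorem extends the zeros, with these properties, to a ball $\Omega$ in $\mathcal L$.

(b) Let $Q\in\mathcal L$ have $w_j^Q=\rho\in\mathcal R_0$ for one probe $j$, and all other rows zero. The functionals belonging to other probes vanish on $Q$. Those belonging to $j$ take the values $-\rho(h_i/\tau_{ij}^\pm)/h_i$. For small $\varepsilon$ and $\Omega$, these $2M$ evaluation points are distinct, and none is a common zero of $\mathcal R_0$. Any two such evaluations are independent on $\mathcal R_0$, and (b) follows.

(c) For small $\varepsilon$ and $\Omega$, all reports $B_0+j$ remain best at every $b\in J$, because they tie there throughout $\mathcal L$. These ties force $w_j^Q-w_{j'}^Q\in\mathcal R_0$. On an interval on one side of $\tau_{1j}^+$, all copies of $C_1$ are best. Since $0<k_1<|Y|$, any two labels of $Y$ form the symmetric difference of two copies. Their functions $w^Q$ thus agree on an interval, so their rows are equal. □

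## 5. General position

A *circuit* is a minimal linearly dependent family. The next lemma says that a persistent dependence among ties determines the whole gap functions up to scale. The argument adapts the trisecant argument behind the classical general position theorem for projective curves [9, Chapter III].

**Lemma 5.1.** *Let $\Omega$ be an open ball in a finite-dimensional real space $\mathcal L$. For $\alpha$ in a finite set with at least three elements, let $\Gamma_\alpha:(0,\infty)\to\mathcal L^*$ and $\tau_\alpha:\Omega\to(0,\infty)$ be analytic. Suppose that for every $P\in\Omega$:*

- *$\tau_\alpha(P)$ is a simple zero of $t\mapsto\langle\Gamma_\alpha(t),P\rangle$;*
- *the functionals $\gamma_\alpha(P)=\Gamma_\alpha(\tau_\alpha(P))$ form a circuit.*

*If $P\in\Omega$ and all $\gamma_\alpha(P)$ annihilate $Q\in\mathcal L$, then there is a number $c$ with $\langle\Gamma_\alpha(t),Q\rangle=c\,\langle\Gamma_\alpha(t),P\rangle$ for all $\alpha$ and $t$.*

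*Proof.* Let $\mathcal S(P)$ be the span of the $\gamma_\alpha(P)$, and put $\gamma_\alpha'=\Gamma_\alpha'(\tau_\alpha(P))$. The space $\mathcal S(P)$ annihilates $P$, and $\gamma'_\alpha$ does not. Implicit differentiation in a direction $v\in\mathcal L$ gives
$$\partial_v\tau_\alpha=-\langle\gamma_\alpha,v\rangle/\langle\gamma'_\alpha,P\rangle.\tag{6}$$
Locally there is a relation $\sum z_\alpha(P)\gamma_\alpha(P)=0$ with analytic, nowhere vanishing coefficients. Differentiating it gives
$$\sum_\alpha z_\alpha\,(\partial_v\tau_\alpha)\,\gamma'_\alpha\in\mathcal S(P).\tag{7}$$

Take two indices $\alpha\ne\alpha'$. By minimality, some $v$ is annihilated by all the other functionals of the circuit but not by $\gamma_\alpha$. By the relation, it is not annihilated by $\gamma_{\alpha'}$ either. Then (6) and (7) show that $\gamma'_\alpha$ and $\gamma'_{\alpha'}$ are nonzero multiples of each other modulo $\mathcal S(P)$. Hence
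$$\mathcal T(P)=\mathcal S(P)\oplus\mathbb R\gamma'_\alpha$$
does not depend on $\alpha$.

We show that it does not depend on $P$ either. Suppose $\langle\gamma_\alpha,v\rangle=0$. Then $\partial_v\gamma'_\alpha=0$ by (6). For every index $\alpha'$, the derivative $\partial_v\gamma_{\alpha'}$ is a multiple of $\gamma'_{\alpha'}$ and so lies in $\mathcal T(P)$. Thus the map $P\mapsto\mathcal T(P)$ into the Grassmannian has zero derivative in the direction $v$. The kernels of two different $\gamma_\alpha$ are distinct hyperplanes, so these directions span $\mathcal L$. Therefore $\mathcal T(P)$ is a constant space $\mathcal T$.

By (6), $\tau_\alpha$ is not constant. So $\Gamma_\alpha(t)\in\mathcal T$ for an interval of $t$, and by analyticity for all $t$. Finally, $P$ and $Q$ define linear forms on $\mathcal T$ that vanish on its hyperplane $\mathcal S(P)$, and the first form is nonzero. The second is therefore a multiple of the first. □

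## 6. The exact value

**Lemma 6.1.** *Let $Q\in\mathcal P$ have equal rows on $Y$ and equal rows on $Z$. If $S_k^Z=S_{k+1}^Y$ identically in $b$ for three distinct values of $k$, then $Q=0$.*

*Proof.* For $m\ge1$, let $f_m,y_m,z_m$ be the sums $\sum_lQ_{jl}l^{m-1}$ for $j=1$, $j\in Y$ and $j\in Z$, respectively. Comparing the Taylor coefficients of (1) at $b=0$ gives
$$(1-\lambda_k^m)f_m+(k-1)z_m-k\lambda_k^m\,y_m=0,\qquad\lambda_k=\frac k{k+1}.$$
Let the three values be $k<k'<k''$. The determinant of this system, divided by $\lambda_{k''}^m$, tends to $-k''(k'-k)\ne0$ as $m\to\infty$. So $f_m=y_m=z_m=0$ for all large $m$. Using $s$ consecutive values of $m$, Vandermonde's determinant gives $Q=0$. □

**Theorem 6.2.** *For every $b_0>0$ there is an $s_0$ such that, for all $s\ge s_0$ and every $I\subseteq(0,\infty)$ containing a neighbourhood of $b_0$,*
$$\mathrm{CCdim}_s(I)=s^2-s+1 .$$

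*Proof.* The upper bound is Lemma 2.1. For the lower bound we may take $I$ to be an open interval. We use the notation of Section 4 and assume in addition that
$$s\le\tfrac54n,\qquad n\ge4M(M+2)+2.\tag{8}$$
All the conditions on $s$ hold beyond a threshold depending only on $b_0$. We find $P\in\Omega$ whose tie functionals have only the multiples of $P$ as common zeros. Then $\mathrm{rk}_I(P)=s^2-s$, and Proposition 2.2(a) finishes the proof.

*Step 1: the choice of $P$.* Fix a positive common zero $x_*$ of $\mathcal R_0$. For $Q\in\mathcal L$, the number $g_i(Q)=G_{ij}^Q(h_i/x_*)$ does not depend on the probe $j$. The functional $g_i$ is nonzero on $\mathcal L$: increase the first entry of every row of $Y$ if $i\le8$, or of row $y_i$ if $i>8$.

Shrink $\Omega$ so that no $g_i$ vanishes on it, and so that every subfamily of the $2Mn$ functionals of Proposition 4.2(b) has constant rank. This is possible because each subfamily attains its maximal rank on an open set. Fix $P\in\Omega$.

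Call a pair $(i,j)$ *good* if at least one of its two functionals belongs to a circuit of the family. Let $\nu$ be the number of pairs that are not good. Let $E\subseteq\mathcal L$ be the common kernel of all functionals that belong to circuits. By Proposition 4.2(c), it suffices to show $\dim E=1$.

The $2\nu$ functionals of the pairs that are not good belong to no circuit. So they are independent modulo the span of the rest, and hence independent on $E$. They all vanish at $P\in E$. Therefore
$$\dim E\ge1+2\nu.\tag{9}$$
By Proposition 4.2(b), every circuit has at least three elements. Apply Lemma 5.1 with $\langle\Gamma_\alpha(t),Q\rangle=G_{ij}^Q(t)$. For $Q\in E$ and every good pair $(i,j)$ we obtain the identity of functions
$$G_{ij}^Q=c_i(Q)\,G_{ij}^P,\qquad c_i(Q)=g_i(Q)/g_i(P).\tag{10}$$
We also use the following identity, valid for all $Q$ and all probes $j,j'$:
$$G^Q_{ij}(b)-G^Q_{ij'}(b)=\frac1{h_i}\,(w^Q_{j'}-w^Q_j)(h_i/b).\tag{11}$$

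*Step 2: an upper bound on $\dim E$.* Call a site or a probe *idle* if it lies in no good pair. Let there be $M_0$ idle sites and $n_0$ idle probes. Then
$$\nu\ge nM_0,\qquad\nu\ge Mn_0.\tag{12}$$
Choose any probe $j_0$. For each site $i$ that is not idle, choose any probe $j_i$ with $(i,j_i)$ good. Let $E_0$ consist of those $Q\in E$ for which all $c_i(Q)$ vanish and every row $j_i$ equals row $j_0$. Equality of two probe rows is $M+1$ conditions on $\mathcal L$. So $E_0$ has codimension at most $M(M+2)$ in $E$. We claim that
$$\dim E_0\le(M+1)n_0+\tfrac12sM_0.\tag{13}$$

Let $Q\in E_0$. By (10), $G_{ij}^Q=0$ for all good pairs. By (11), every probe that is not idle has the same row as $j_0$, and $G^Q_{ij_0}=0$ at every site that is not idle. At a site $i>8$, this last identity says that row $y_i$ equals row $j_0$. So each label of $H$ has that row, unless both of its sites are idle.

Impose at most $M+1$ linear conditions for each idle probe, and at most $s$ for each label of $H$ with two idle sites, to make all rows of $Z$ equal. If at least three of the sites $1,\dots,8$ are not idle, Lemma 6.1 now gives $Q=0$. Otherwise at least six of these sites are idle, and $3s$ further conditions give $Q=0$. This proves (13).

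*Step 3: few pairs fail to be good.* Combine (9), (12) and (13), using $M\ge8$ and (8):
$$2\nu\le M(M+2)+(M+1)n_0+\tfrac12sM_0\le M(M+2)+\tfrac98\nu+\tfrac58\nu .$$
So $\nu\le4M(M+2)$. By (8), there are two probes $j,j'$ that form a good pair with every site. In particular $M_0=0$.

*Step 4: conclusion.* Rows $j$ and $j'$ of $P$ differ, by Proposition 4.2(a). For $Q\in E$, (10) and (11) give
$$w_{j'}^Q-w_j^Q=c_i(Q)\,(w_{j'}^P-w_j^P)\qquad\text{for every site }i.$$
Hence all $c_i(Q)$ equal one number $c$. Repeat Step 2 with $j_0$ and all $j_i$ equal to $j$. Then $Q-cP\in E_0$, so $E=\mathbb RP+E_0$. Now (9), (12) and (13) give
$$1+2Mn_0\le\dim E\le1+(M+1)n_0 .$$
Since $M>1$, this forces $n_0=0$ and $\dim E=1$. □

**Corollary 6.3.** *Let $s$ and $I$ be as in Theorem 6.2, and let $\Theta:\Delta_N\to\mathbb R^d$ be continuous. If for each $b\in I$ a Bayes-optimal report for $L_b$ can be decoded from $\Theta(p)$ at every $p$, then $d\ge s^2-s+1$.*

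*Proof.* Apply Proposition 2.2(b) to the matrix just constructed. □

## 7. Few labels

The threshold $s_0$ is not explicit. A perturbation of the one-core-label form of the witness in [3] comes within $s-1$ of the upper bound in an explicit range.

**Theorem 7.1.** *Let $s\ge3$, and let $I$ contain a neighbourhood of some $b_0$ with $0<b_0<(s-2)/2$. Then $\mathrm{CCdim}_s(I)\ge s^2-2s+2$.*

*Proof.* Put $P_{11}=1+b_0$ and $P_{12}=1+2b_0+\delta$. Let the other entries of the first two columns be 1, and all remaining entries $\delta^2$. Since $2b_0<s-2$, this matrix is admissible for small $\delta>0$. Every best report contains 1. All reports of size $k$ containing 1 share one function $S_k$, and
$$S_k(b_0+\delta u)=2+\delta\Big(\frac{1-2u}{2b_0+k}-\frac u{b_0+k}\Big)+O(\delta^2).$$
With $D_{kl}=1/\big((lb_0+k)(lb_0+k+1)\big)$ this gives
$$S_{k+1}-S_k=\delta(D_{k1}+2D_{k2})(u-u_k)+O(\delta^2),\qquad u_k=\frac1{2+D_{k1}/D_{k2}}.$$
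The ratio $D_{k1}/D_{k2}$ strictly decreases in $k$, so $u_1<\dots<u_{s-1}$. For small $\delta$ there are thus points $t_1<\dots<t_{s-1}$ of $I$, tending to $b_0$ as $\delta\to0$, such that the sizes $k$ and $k+1$ are both best at $t_k$.

All reports $\{1,j\}$ are best on an interval between $t_1$ and $t_2$. Their ties force rows $2,\dots,s$ to be equal. These are $(s-2)(s-1)$ independent conditions, none involving $Q_{11},\dots,Q_{1,s-1}$.

On those $s-1$ coordinates, the ties at the points $t_k$ have a matrix tending to $(D_{kl})_{k,l<s}$. This limit is nonsingular. Indeed, a kernel vector $q$ makes $\sum_{l<s}q_l/(lb_0+k)$ take one value at $k=1,\dots,s$. A rational function of degree at most $s-1$ with this property is constant, so $q=0$. Hence $\mathrm{rk}_I(P)\ge(s-1)^2$ for small $\delta$, and Proposition 2.2 applies. □

At two labels the formula of Theorem 6.2 would give 3. The true value is smaller. The construction below integrates the scores along the scale, in the spirit of Schervish's mixture representation of scoring rules [10].

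**Theorem 7.2.** *For every nonempty $I$, $\mathrm{CCdim}_2(I)=2$.*

*Proof.* The lower bound is [1, Theorem 7.4], which gives $\mathrm{CCdim}(L_b)\ge2$ at two labels for every $b>0$.

For the upper bound put $\theta=b/(1+b)\in(0,1)$. The expected scores are
$$f_\emptyset=p_\emptyset,\qquad f_j=p_j+\frac{p_{12}}{1+\theta}\quad(j=1,2),\qquad f_{12}=\frac{p_1+p_2}{2-\theta}+p_{12}.$$
Extend them to $\theta\le0$ by their values at 0, and write $\theta_+=\max(\theta,0)$.

*The surrogate.* Let $\mathcal C$ be the triangle $\{(x,y):y\ge-1,\ |x|+y\le1\}$. For $(x,y)\in\mathcal C$, let $j=1$ if $x\ge0$ and $j=2$ otherwise. Put
$$z=|x|+y,\qquad t=\max(|x|/2,-y)\in[0,1],\qquad t'=|x|-t=\min(t,z).$$
Every pair $(t,z)\in[0,1]^2$ occurs, with $|x|=t+\min(t,z)$. Define
$$\Psi_p(x,y)=\int_0^t(f_j-f_\emptyset)+\Big[\int_0^{t'}(f_j-f_\emptyset)+\int_0^z(f_\emptyset-f_{12})\Big].\tag{14}$$
This is linear in $p$. The coefficients of $p_\emptyset,p_1,p_2,p_{12}$ are
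$$y,\qquad\tfrac{x-y}2-g(z),\qquad\tfrac{-x-y}2-g(z),\qquad-y-a(t)-a(t'),$$
where
$$g(z)=\int_0^z\Big(\frac1{2-\theta_+}-\frac12\Big)d\theta,\qquad a(t)=\int_0^t\Big(1-\frac1{1+\theta_+}\Big)d\theta .$$
Both $g$ and $a$ are convex and nondecreasing. So $g(|x|+y)$ is convex. Also
$$a(t)+a(t')=\min_{v\ge-y}\big[a(v)+a(|x|-v)\big]$$
is convex in $(x,y)$, being a partial minimum of a jointly convex function. All four coefficients are therefore concave, and they are continuous. Subtracting them from a large constant defines a convex surrogate whose risk minimisers are the maximisers of $\Psi_p$.

*The maximisers.* We have $\Psi_p(x,y)-\Psi_p(-x,y)=x(p_1-p_2)$, and at $x=0$ the choice of $j$ does not affect (14). So at a maximiser we may take $f_j=\max(f_1,f_2)$.

For $z\ge0$, consider the path of reports equal to $\{j\}$ on $[0,t']$, to $\emptyset$ on $[t',z]$, and to $\{1,2\}$ on $[z,1]$. The bracket in (14) is the integral of the expected score along this path, minus $\int_0^1f_{12}$. For $z<0$ the bracket is $z\,(f_j(0)-f_{12}(0))\le0$. This is at most the value of the constant path $\{1,2\}$, which is the path we assign to that case.

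The first integral in (14) is maximised at a point $t^*\in[0,1]$ with $f_j\ge f_\emptyset$ on its left and $f_j\le f_\emptyset$ on its right. The function $\max(f_j,f_\emptyset)-f_{12}$ is also nonincreasing; let $z^*\in[0,1]$ separate its signs in the same way. The path of $(t^*,z^*)$ is Bayes-optimal at almost every $\theta$. So the two terms of (14) can be maximised together, and every maximiser of $\Psi_p$ maximises both. By continuity, each report on the path of a maximiser is Bayes-optimal on its whole closed interval, provided that interval has positive length.

*The link.* Fix $\theta\in(0,1)$. Report $\{1,2\}$ if $z\le\theta$. Otherwise report $\{j\}$ if $t>\theta$, and $\emptyset$ if $t\le\theta$. By compactness, it suffices to show that a report is Bayes-optimal at $\theta$ whenever a maximiser lies in the closure of its region.

- If $z\le\theta$, then $\{1,2\}$ is optimal on $[z_+,1]$, which contains $\theta$.
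- If $z\ge\theta$ and $t\ge\theta$, then $|x|\ge2\theta$, so $j$ is locally constant. The report $\{j\}$ is optimal on $[0,t']$, which contains $\theta$.
- If $t\le\theta\le z$ and $t<z$, then $\emptyset$ is optimal on $[t,z]$. If $t=\theta=z$, then $t$ is an interior maximiser of the first integral, so $f_j(\theta)=f_\emptyset$. By the previous case, $\emptyset$ is again optimal. □

Taking $I=\{1\}$ answers [1, Question 10.1]: the value is 2.

## 8. A control: one value of $\beta$

The neighbourhood in Theorem 6.2 may be as short as we please, but it cannot be a point. The construction that shows this is a polyhedral surrogate of the kind studied in [11].

**Proposition 8.1.** *For $s\ge2$ and every $b>0$, $\mathrm{CCdim}(L_b)\le s^2-s$.*

*Proof.* The column $\ell_B$ of $L_b$ is an affine function of $\phi(B)\in\mathcal P$. So the convex hull $\mathcal K$ of the columns has dimension at most $s^2-s+1$. The vector $v=\frac1s\sum_j\ell_{\{j\}}-\ell_{[s]}$ is parallel to $\mathcal K$. Its coordinate at an outcome of size $l$ is
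$$(1+b)\,l\Big(\frac1{bl+s}-\frac1{s(bl+1)}\Big),$$
so $v\ge0$ and $v\ne0$.

Project $\mathcal K$ along $v$ into a hyperplane of its affine hull transverse to $v$. The image $\mathcal C$ has dimension at most $s^2-s$. Put $\psi(u)=u+g(u)v$, where $g(u)=\min\{t:u+tv\in\mathcal K\}$. The function $g$ is convex and $v\ge0$, so $\psi$ is a convex surrogate. It takes values in $\mathcal K$, and at the projection of $\ell_B$ it is at most $\ell_B$ in every coordinate. Hence $\min_up^{\mathsf T}\psi(u)$ is the Bayes risk.

Write $\psi(u)$ as a convex combination of columns, and let the link choose a report of largest weight. The excess surrogate risk is then at least $1/N$ times the excess risk of that report. This gives calibration. □

## 9. The frontier

**Question 9.1.** What is the least $s_0$ such that $\mathrm{CCdim}_s((0,\infty))=s^2-s+1$ for all $s\ge s_0$?

It is finite by Theorem 6.2 and at least 3 by Theorem 7.2. At three labels, Theorem 7.1 and Lemma 2.1 leave the values 5, 6 and 7.

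**Question 9.2.** How many values of $\beta$ are needed to force dimension $s^2-s+1$?

For fixed $b_0$ and large $s$, the proof uses $O(s)$ values: the set $J$, the $2Mn$ points $\tau_{ij}^\pm$, and $s-1$ points that identify the rows of $Y$. One value is not enough, by Proposition 8.1. We do not know whether a number independent of $s$ suffices.
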